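# Adversarial Training Makes Weight Loss Landscape Infinitely Sharp in Softmax Regression Beyond an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness of an adversarially trained model is commonly measured by the Hessian at the trained weights. We ask whether this Hessian exists. In binary logistic regression with an $L_2$ adversary it exists at every nonzero weight. For softmax regression with three or more classes, we find the exact perturbation radius beyond which the loss has corners. This radius is exceeded whenever the adversary can change some log-odds by more than $\sqrt{12}$, and this constant is optimal. Although the corners form a null set, training ends on them. For data with $m$ Gaussian noise features, and sample sizes from linear to exponential in $m$, we prove a zero-one law. Below the threshold the trained landscape is analytic. Above it, order $m$ training points each create a corner at the trained weights. Both statements fail with exponentially small probability.

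## 1 Introduction

Adversarial training is the standard defense against small perturbations of the input [Madry et al., 2018], and its generalization is often explained through the weight loss landscape [Wu et al., 2020]. Yamada et al. [2021] measured the sharpness of this landscape by the Hessian eigenvalues at the trained weights. For binary logistic regression with $L_2$ radius $\varepsilon$, and under a per-example stationarity assumption, they obtained eigenvalues proportional to $\varepsilon/\|w\|$. They also observed sharpening in softmax networks, and left its theory open.

Extending their analysis to several classes raises a prior question: *Does the Trained Model Have a Hessian at All?* A maximum over perturbations can be non-smooth [Liu et al., 2020; Kanai et al., 2021]. However, a convex loss is twice differentiable almost everywhere, so this does not tell us what happens at the weights that training selects.

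We answer the question for linear softmax regression:

- We give the exact threshold for the existence of corners (Theorem 1).
- We bound it by a universal constant, which the regular simplex attains for every number of classes (Theorem 2).
- We prove that the same threshold decides whether the trained model lies on a corner, and we count the training points responsible (Theorem 3).

In a Gaussian mixture, it follows that the sharpness can be finite, then infinite, and then finite again as $\varepsilon$ grows.

## 2 Preliminary

### 2.1 Softmax Regression

There are $K=k+1\ge2$ classes, with weights $w_1,\dots,w_K\in\mathbb R^d$ normalized to sum to zero. We identify the sum-zero subspace of $\mathbb R^K$ isometrically with $\mathbb R^k$. The logits are then $h=Wx$ for a $k\times d$ matrix $W$, which has rank $k$ exactly when the $w_l$ are affinely independent. The loss is

$$\ell(x,y,W)=\log\sum_l e^{h_l-h_y}=\max_p\,[\,q\cdot h+\mathrm{Ent}(p)\,],\qquad q=p-e_y,$$

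where $p$ ranges over probability vectors and $\mathrm{Ent}$ is the entropy. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

### 2.2 Adversarial Example

Put $\Gamma=WW^\top$. Exchanging two maxima gives $\max_{|\eta|\le\varepsilon}\ell(x+\eta,y,W)=\varphi_{y,\Gamma}(Wx)$, where

$$\varphi_{y,\Gamma}(h)=\max_p\Big[q\cdot h+\mathrm{Ent}(p)+\varepsilon\sqrt{q^\top\Gamma q}\Big].\tag{1}$$

Let $\varepsilon>0$ and let $W$ have rank $k$. The maximizers, which we denote by $p$ or by $q$, are interior because the entropy has infinite slope at the boundary. They correspond bijectively to the worst-case perturbations $\eta=\varepsilon W^\top q/|W^\top q|$. An example is **tied** if it has more than one maximizer.

Write $p=(1-s)e_y+s\pi$, with $\pi$ a distribution on the wrong classes. Maximizing over $s$ gives $\varphi=\log(1+e^u)$, where

$$u=\max_\pi\,[(\pi-e_y)\cdot h+\Psi_y(\pi)],\qquad \Psi_y(\pi)=\mathrm{Ent}(\pi)+\varepsilon|g|,\qquad g=\sum_l\pi_lw_l-w_y.\tag{2}$$

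All maximizers share the same $s$.

### 2.3 Adversarial Training

Training minimizes the convex function

$$L(W)=\frac1N\sum_n\varphi_{y_n,WW^\top}(Wx_n).$$

By Danskin's theorem, the subdifferential of one term is the convex hull, over its maximizers, of

$$q(x+\eta)^\top=qx^\top+\varepsilon\,b_\Gamma(q)W,\qquad b_\Gamma(q)=\frac{qq^\top}{\sqrt{q^\top\Gamma q}}.\tag{3}$$

Distinct maximizers have non-parallel $q$ and distinct $\eta$, so they give distinct matrices (3). Hence $L$ is differentiable at $W$ exactly when no training point is tied.

### 2.4 Visualizing Loss Landscape

The landscape is drawn as $a\mapsto L(W+aB)$ for a random direction $B$. If a point is tied, this curve has different one-sided slopes at $0$ for almost every $B$, and its second difference quotient diverges. We then call the landscape **infinitely sharp**.

## 3 Theoretical Analysis

### 3.1 Definition of the Threshold

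Let $\xi\ne0$ be supported on the wrong classes with $\sum_l\xi_l=0$, and put $v=\sum_l\xi_lw_l$. The second derivative of $\Psi_y$ along $\xi$ is

$$-\sum_{l\neq y}\frac{\xi_l^2}{\pi_l}+\varepsilon\frac{|g\wedge v|^2}{|g|^3},\qquad |g\wedge v|^2=|g|^2|v|^2-(g\cdot v)^2.\tag{4}$$

Define

$$\kappa(W)=\sup\Big\{\frac{|g\wedge v|^2}{|g|^3}\ :\ y,\ \pi,\ \xi\ \text{ with }\sum_{l\neq y}\frac{\xi_l^2}{\pi_l}=1\Big\},$$

with $\kappa=0$ when $K=2$. The constraint implies $|\xi|\le1$, so $\kappa$ is a continuous function of $\Gamma\succ0$.

### 3.2 Main Results

Lemmas are proved in the appendix, which also lists the facts about definable sets that we use. "Area" means $(k-1)$-dimensional Hausdorff measure.

**Theorem 1.** *Let $W$ have rank $k$.*

1. *If $\varepsilon\kappa(W)\le1$, no example is tied. If the inequality is strict, $L$ is analytic near $W$ for every dataset.*
2. *If $\varepsilon\kappa(W)>1$, the tied logits of some label form a set of positive area.*

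**Lemma 1.** *Problem (2) has finitely many maximizers, and no three are collinear.*

*Proof of Theorem 1.* By (4), every $\Psi_y$ is concave if and only if $\varepsilon\kappa\le1$. In that case the maximizers form a convex set, which is a point by Lemma 1. If $\varepsilon\kappa<1$, this point is nondegenerate, and the implicit function theorem gives analyticity.

Otherwise some $\Psi_y$ lies strictly below its concave envelope at an interior point. A supporting hyperplane there touches $\Psi_y$ at least twice, so some $h_0$ is tied.

Suppose that the tied set has zero area. Being definable, its closure has dimension at most $k-2$ and does not disconnect a small ball around $h_0$. On the rest of the ball the maximizer is unique and continuous. It therefore stays near a single one of the finitely many maximizers at $h_0$. But their convex hull has at least two vertices, and each is selected by an open cone of directions $h-h_0$. This is a contradiction. ∎

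Put $\operatorname{diam}W=\max_{l,l'}|w_l-w_{l'}|$. Then $\varepsilon\operatorname{diam}W$ is the largest change that the adversary can make in a log-odds.

**Theorem 2.** *For every $K\ge3$ and every $W$ of rank $k$,*

$$\kappa(W)\ge\frac{\operatorname{diam}W}{\sqrt{12}}.$$

*Equality holds when the $w_l$ form a regular simplex.*

*Proof.* Scale the diameter to one. Take two classes attaining it, and use any third class as the label $y$. Their triangle has sides $a,b\le1$ meeting at $w_y$ in an angle $\gamma\ge60^\circ$.

Let $\xi$ move mass between the two wrong classes, and let $\pi$ tend to $(b,a)/(a+b)$ on them. Then $g$ tends to the angle bisector, of length $2ab\cos(\gamma/2)/(a+b)$. This gives

$$\kappa\ge\frac{ab}{(a+b)^2}\cdot\frac{a^2b^2\sin^2\gamma}{|g|^3}=\frac{(a+b)(1-\cos\gamma)}{4\cos(\gamma/2)}.$$

The denominator is at most $\sqrt{12}$. If $\cos\gamma\le0$, the numerator is at least one. Otherwise the law of cosines gives

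$$ab\,(a+b-1-2\cos\gamma)=(1-a)(1-b)(1+a+b)\ge0.$$

The numerator is then at least $(1+2\cos\gamma)(1-\cos\gamma)\ge1$, because $\cos\gamma\le\frac12$.

For the simplex, take $w_l=re_l$ up to an isometry, and put $s=|\pi|^2$. Then

$$\frac{|g\wedge v|^2}{|g|^3}\le \frac{|v|^2}{|g|}=\frac{r|\xi|^2}{\sqrt{1+s}}.$$

Order the wrong classes so that $\pi_1\ge\pi_2\ge\cdots$, and put $\lambda=\pi_1(1-\pi_1+\pi_2)$. Since $\lambda-\pi_2=(1-\pi_1)(\pi_1-\pi_2)$, Cauchy–Schwarz gives

$$\sum_{l\ge2}(\lambda-\pi_l)\frac{\xi_l^2}{\pi_l}\ge(\lambda-\pi_2)\frac{\xi_1^2}{1-\pi_1}=(\pi_1-\lambda)\frac{\xi_1^2}{\pi_1}.$$

Thus $|\xi|^2\le\lambda$. Moreover,

$$\lambda\le\min\Big(\frac12,\ \frac14+\frac s2\Big)\le\sqrt{\frac{1+s}{6}},$$

where for $s\le\frac12$ the last step is $(2s-1)(6s+5)\le0$. Hence $\kappa\le r/\sqrt6=\operatorname{diam}W/\sqrt{12}$. ∎

Since $\log(1+ct)\le c\log(1+t)$ for $c\ge1$, any such model whose adversarial loss exceeds $e^{\sqrt{12}}\approx32$ times its clean loss is above the threshold.

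**The Trained Model.** Let the examples be i.i.d. with $x=(\bar x,z)\in\mathbb R^{d_0}\times\mathbb R^m$, where $z\sim N(0,I_m)$ is independent of $(\bar x,y)$. Assume that every class has positive probability. Assume also that, within each class, $\bar x$ has a continuous positive density bounded by $Ce^{-c|\bar x|^2}$.

Write $W=(U,V)$. The population loss has a unique minimizer $(U_*,0)$, which does not depend on $m$ (Appendix C). We assume that $U_*$ has rank $k$.

Put $\Gamma_*=U_*U_*^\top$. Let $q_*$ be the almost surely unique maximizer at $(U_*\bar x,\Gamma_*)$, and let $\rho_y(h)$ be the joint density of $(U_*\bar x,y)$. Define the $k\times k$ matrices

$$\Lambda=\varepsilon\,\mathbb E\,b_{\Gamma_*}(q_*),\qquad A=\mathbb E\,\nabla^2\varphi_{y,\Gamma_*}(U_*\bar x),\qquad S=\sum_y\int\frac{\Delta\Delta^\top}{|\Delta|}\,\rho_y\,d\,\mathrm{area}.$$

The integral runs over the logits with exactly two maximizers, and $\Delta$ is their difference.

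The matrix $\Lambda$ is the multi-class form of the curvature found by Yamada et al. The mean Hessian of one example in the $V$ directions is $(\Lambda+A)\otimes I_m$. The matrix $S$ is curvature carried by the corners, which no pointwise Hessian records. Put

$$H=\Lambda+A+S,\qquad \theta=\operatorname{tr}(H^{-1}S),\qquad\Sigma=\mathbb E\,q_*q_*^\top.$$

Both $\Lambda$ and $\Sigma$ are positive definite, because the support of $q_*$ contains every $e_l-e_y$. Let $J$ denote the number of tied training points.

**Theorem 3.** *For every $\alpha>0$ there are $C,c>0$, depending only on $\alpha$, $\varepsilon$ and the law of $(\bar x,y)$, with the following property. If $m\ge C$ and $Cm\le N\le e^{cm}$, then with probability at least $1-e^{-cm}$ minimizers of $L$ exist and each satisfies*

$$|J-\theta m|\le\alpha m.$$

*Moreover:*

1. *If $\varepsilon\kappa(U_*)<1$, then with probability at least $1-e^{-cN}$ the loss is analytic near every minimizer.*
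2. *If $\varepsilon\kappa(U_*)>1$, then $\theta>0$. On the event above with $\alpha=\theta/2$, every minimizer is infinitely sharp, and almost surely its subdifferential has dimension at least $\min(\theta/2,1)\,m-k^2$.*

We bound the generating function of $J$. The obstacle is that exact ties do not survive approximation. We therefore record which points are tied before we approximate the problem.

**Lemma 2.** *For every $\zeta>0$ there are $C,c>0$ such that, if $m\ge k$ and $N\ge Cm$, the following holds with probability at least $1-e^{-cN}$. Minimizers exist, they all lie within $\zeta$ of $(U_*,0)$, and the data matrix has operator norm at most $C_0\sqrt N$. The constant $C_0$ does not depend on $\zeta$.*

For each label, cut the simplex of vectors $q$ into closed convex cells $\mathcal C_1,\mathcal C_2,\dots$ by a cubic grid of diameter $\beta$. Let $\varphi^j$ be (1) with the maximum restricted to $\mathcal C_j$, and put $\varphi^0=\varphi$. These functions are convex and $2$-Lipschitz in $h$, and Lipschitz in $\Gamma$ near $\Gamma_*$.

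Given $y,\Gamma,\delta$, let $R_j$ be the set of $h$ for which some $(h',\Gamma')$ with $|h'-h|\le\delta$ and $|\Gamma'-\Gamma|\le\delta$

- has a maximizer in $\mathcal C_j$, when $j\ge1$;
- is tied, when $j=0$.

**Lemma 3.** *For $\Gamma$ near $\Gamma_*$ and small $\delta$, the set $R_0\cup\bigcup_{1\le i<j}(R_i\cap R_j)$ has volume at most $C_\beta\delta$ in every unit cube.*

Fix $t>0$, and put $\delta=N^{-2}$ and $\tau=N^{-6}$. Below, $o(1)$ is a quantity made uniformly small by choosing first $\beta$ small, then $\zeta$ small, and then $N$ large. Exponents in factors $N^C$ depend only on $K$ and $d_0$.

Let $\tilde\varphi^j$ be the convolution of $\varphi^j$ with a smooth bump of radius $\tau$. For one random example, put $h=U\bar x+Vz$, $\Theta=\Sigma^{-1}HV$, and

$$D^j=\nabla^2\tilde\varphi^j(h),\qquad \chi^j=t^{\mathbf 1[j=0]}\,\mathbf 1[h\in R_j]\,\exp\big(-\nabla\tilde\varphi^j(h)\cdot\Theta z\big).$$

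**Lemma 4.** *If $(U,V,\Gamma)$ is within $O(\zeta)$ of $(U_*,0,\Gamma_*)$, then*

$$\bar\chi:=\mathbb E\sum_j\chi^j=1-\langle\Theta,(A+S)V\rangle+\tfrac12\langle\Theta,\Sigma\Theta\rangle+o(1)|V|^2+O_\beta(\delta),\tag{5}$$

$$\bar D:=\mathbb E\sum_j\chi^jD^j\preceq A+tS+o(1)I,\tag{6}$$

$$\mathbb E\sum_j\chi^j\det(I+D^j)\le C_\beta.\tag{7}$$

*Proof of Theorem 3.*

**Step 1: reduction to smooth ridge problems.** Let $\Xi$ be an independent standard Gaussian $k\times m$ matrix. Let $\omega_n$ be the largest distance from $q_{*n}$ to a maximizer at any $(h,\Gamma)$ within $\sqrt\zeta$ of $(U_*\bar x_n,\Gamma_*)$. Upper semicontinuity of the maximizers gives $\mathbb E\omega_n=o(1)$.

Let $\mathcal G$ be the event that the conclusions of Lemma 2 hold, that $|\Xi|\le N$, and that the averages of $\omega_n$, $q_{*n}q_{*n}^\top$ and $b_{\Gamma_*}(q_{*n})$ are within $\zeta$ of their means. By Hoeffding's inequality and Gaussian tails, $\mathbb P(\mathcal G)\ge1-e^{-cN}$.

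On $\mathcal G$, take a minimizer $(\hat U,\hat V)$, with Gram matrix $\hat\Gamma$ and logits $\hat h_n$. By (3), there are probability measures $\nu_n$ on its maximizers, with means $\bar q_n$, such that

$$\sum_n\bar q_nz_n^\top+N\hat\Lambda\hat V=0,\qquad\hat\Lambda=\frac\varepsilon N\sum_n\int b_{\hat\Gamma}\,d\nu_n.\tag{8}$$

The operator norm bound gives $\sum_n|\hat h_n-U_*\bar x_n|^2\le C_0^2N\zeta^2$. So all but $O(\zeta N)$ logits have moved by at most $\sqrt\zeta/2$. The control of $\omega_n$ then gives $\hat\Lambda=\Lambda+o(1)$.

Put $\sigma_n=0$ if point $n$ is tied. Otherwise let $\sigma_n$ index a cell containing its maximizer. In both cases $\bar q_n\in\partial\varphi^{\sigma_n}(\hat h_n)$. By (8), $\hat V$ minimizes the $cN$-strongly convex function

$$\sum_n\varphi^{\sigma_n}_{y_n,\hat\Gamma}(\hat U\bar x_n+Vz_n)+\frac N2\langle V,\hat\Lambda V\rangle.$$

Round $(\hat U,\hat\Gamma,\hat\Lambda)$ to a point $a=(U,\Gamma,\Lambda')$ of a deterministic $\tau$-net of the neighborhood just found. The net has at most $N^C$ points. Define

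$$G_{a,\sigma}(V)=\sum_n\tilde\varphi^{\sigma_n}_{y_n,\Gamma}(U\bar x_n+Vz_n)+\frac N2\langle V,\Lambda'V\rangle+\tau\langle\Xi,V\rangle.$$

The two objectives differ by $O(N\tau)$ on $|V|\le2$. Their minimizers therefore differ by $O(\sqrt\tau)$, and each logit differs by $O(\sqrt{N\tau})\le\delta$.

Write $h_n=U\bar x_n+Vz_n$ and $q_n=\nabla\tilde\varphi^{\sigma_n}(h_n)$. The minimizer of $G_{a,\sigma}$ lies in the set $\mathcal V_{a,\sigma}$ defined by

$$|V|\le2\zeta,\qquad h_n\in R_{\sigma_n}\ \text{for all }n,\qquad\sum_nq_nq_n^\top\succeq(1-o(1))N\Sigma.$$

For the last condition, note that $q_n\in\mathcal C_{\sigma_n}$ when $\sigma_n\ge1$, while $q_n$ is an average of nearby maximizers when $\sigma_n=0$. Thus $|q_n-q_{*n}|\le\omega_n+\beta$ for all but $O(\zeta N)$ indices.

Let $Z$ have rows $z_n^\top$, and let $|\sigma|$ count the zeros of $\sigma$. On $\mathcal G$, every minimizer of $L$ satisfies

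$$t^J\le\mathcal N:=\mathbf 1\big[\|Z\|\le C_0\sqrt N\big]\sum_{a,\sigma}t^{|\sigma|}\,\mathbf 1\big[\arg\min G_{a,\sigma}\in\mathcal V_{a,\sigma}\big].\tag{9}$$

**Step 2: change of variables.** Let $Q$ have columns $q_n$, and let $D_n=\nabla^2\tilde\varphi^{\sigma_n}(h_n)$. The map $F(V)=QZ+N\Lambda'V$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism, with Jacobian

$$\mathcal H(Z)=N\Lambda'\otimes I_m+\sum_nD_n\otimes z_nz_n^\top.$$

Let $\gamma_\tau$ denote the $N(0,\tau^2I)$ density. The minimizer solves $F(V)=-\tau\Xi$, so the probability over $\Xi$ of the last event in (9) is

$$\int_{\mathcal V_{a,\sigma}}\gamma_\tau(F(V))\det\mathcal H(Z)\,dV.$$

Apply Fubini's theorem and fix $V$. Rotate $\mathbb R^m$ so that $V=(V_1,0)$ with $V_1$ of size $k\times k$, and split $Z=(Z_1,Z_2)$ accordingly. Condition on $Z_1$ and all $(\bar x_n,y_n)$. This fixes $Q$, the $D_n$, and whether $V\in\mathcal V_{a,\sigma}$. We have $F=(F_1,QZ_2)$, with $F_1$ fixed.

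The matrix $\Theta$ also vanishes outside its first $k$ columns. Completing the square gives

$$\gamma_\tau(F_1)\le N^Ce^{-\langle\Theta,F\rangle}=N^Ce^{-N\langle\Theta,\Lambda'V\rangle}\prod_ne^{-q_n\cdot\Theta z_n}.\tag{10}$$

For any function $X\ge0$, Gaussian integration gives

$$\mathbb E[\gamma_\tau(QZ_2)X(Z_2)]=\det\big(2\pi(QQ^\top+\tau^2I)\big)^{-(m-k)/2}\,\mathbb EX(MZ_2),\tag{11}$$

where $M=(I+Q^\top Q/\tau^2)^{-1/2}$. On $\mathcal V_{a,\sigma}$, the prefactor is at most $N^Ce^{o(1)m}\det(2\pi N\Sigma)^{-m/2}$.

Let $Z'=(Z_1',Z_2)$, with $Z_1'$ a fresh Gaussian matrix. Since $I-M$ has rank at most $k$, the matrices $(Z_1,MZ_2)$ and $Z'$ differ by rank at most $2k$. With the $D_n$ held fixed, their Jacobians differ by rank at most $4k^2$. Both Jacobians are at least $cNI$, and the indicator in (9) bounds the norm of the first by $N^C$. Eigenvalue interlacing gives

$$\det\mathcal H(Z_1,MZ_2)\le N^C\det\mathcal H(Z').\tag{12}$$

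Combining (10)–(12), and dropping the indicators that we no longer need, we obtain

$$\mathbb E\mathcal N\le\frac{N^Ce^{o(1)m}}{\det(2\pi N\Sigma)^{m/2}}\max_a\int_{|V|\le2\zeta}e^{-N\langle\Theta,\Lambda'V\rangle}\;\mathbb E\sum_\sigma\Big(\prod_n\chi_n^{\sigma_n}\Big)\det\mathcal H(Z')\,dV.\tag{13}$$

Here $Z'$ is independent of all the $\chi_n^j$ and $D_n^j$.

**Step 3: averaging one example at a time.** Fix a matrix $\mathcal B\succeq cNI$. For $D\succeq0$,

$$\det(\mathcal B+D\otimes z'z'^\top)=\det\mathcal B\,\det(I+D^{1/2}YD^{1/2}),$$

where $Y=(I\otimes z')^\top\mathcal B^{-1}(I\otimes z')\preceq sI$ and $s=|z'|^2/(cN)$. Expanding in elementary symmetric polynomials bounds the last factor by

$$1+\operatorname{tr}(DY)+\det(I+D)\sum_{i=2}^ks^i.$$

Now use (7), the bound $\mathbb E\sum_{i=2}^k s^i\le Cm^2/N^2$, and $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. Since $\bar\chi=1+o(1)$, they give

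$$\mathbb E\sum_j\chi^j\det(\mathcal B+D^j\otimes z'z'^\top)\le\bar\chi\,e^{C_\beta m^2/N^2}\det\big(\mathcal B+\bar\chi^{-1}\bar D\otimes I\big).$$

Apply this to the $N$ examples in turn. By (6), the expectation in (13) is at most

$$\bar\chi^N\,e^{C_\beta m^2/N+o(1)m}\,N^{km}\det(\Lambda+A+tS)^m.$$

By (5) and the choice of $\Theta$,

$$\bar\chi^Ne^{-N\langle\Theta,\Lambda'V\rangle}\le2\exp\Big(-\frac N2(1-o(1))\,|\Sigma^{-1/2}HV|^2\Big).$$

The right side has integral $2e^{o(1)m}\det(2\pi\Sigma/N)^{m/2}(\det H)^{-m}$. The factors involving $\Sigma$, $2\pi$ and $N^{km}$ cancel, leaving

$$\mathbb E\mathcal N\le N^Ce^{C_\beta m^2/N+o(1)m}\left(\frac{\det(\Lambda+A+tS)}{\det H}\right)^m.\tag{14}$$

**Step 4: conclusion.** The ratio in (14) equals $\det(I+(t-1)H^{-1}S)$, which is at most $e^{(t-1)\theta}$. Take $t=e^{\pm s}$, with $s>0$ so small that

$$(e^{\pm s}-1)\theta\mp s(\theta\pm\alpha)\le-s\alpha/2.$$

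Choose $\beta$, then $\zeta$, and then the constants of the theorem, so that the prefactor in (14) is at most $e^{s\alpha m/4}$. Markov's inequality and (9) give $|J-\theta m|\le\alpha m$ with the stated probability.

Part 1 follows from Lemma 2, the continuity of $\kappa$, and Theorem 1.

For part 2, Theorem 1 and fact (F2) in Appendix A give $S\ne0$, so $\theta>0$. At a tied point, two of the matrices (3) differ in their $V$ block by $(q-q')z_n^\top$ plus an element of $\{B\hat V:B\in\mathbb R^{k\times k}\}$. That space has dimension at most $k^2$, and almost surely any $m$ of the $z_n$ are linearly independent. The subdifferential therefore has dimension at least $\min(J,m)-k^2$. ∎

**Random Noise.** Averaging $\ell$ over bounded or Gaussian input noise gives an infinitely differentiable loss at every noise level, by dominated convergence. Yamada et al. found that adversarial noise sharpens more than random noise. Above our threshold, the former gives infinite sharpness while the latter always gives finite sharpness.

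## 4 Related Work

### 4.1 Weight Loss Landscape in Adversarial Training

Liu et al. [2020] bounded the variation of the adversarial gradient by a Lipschitz term plus a term proportional to $\varepsilon$. Their bound allows corners but does not locate them.

The closest work is Kanai et al. [2021]. They proved smoothness away from the origin for binary linear models with an $L_2$ adversary, and local smoothness along a nondegenerate local maximizer for general models. They pointed out that switching between maximizers might destroy smoothness. We determine exactly when switching occurs in softmax regression, and prove that it occurs at the trained weights.

Problem (2) resembles the free energy of the mean-field Potts model [Ellis and Wang, 1990], and a tie corresponds to coexisting phases.

### 4.2 Weight Loss Landscape in Standard Training

Minimizers are known to lie on kinks that are built into the loss or the model. Examples are quantile regression [Koenker and Bassett, 1978; Knight, 2008] and, experimentally, ReLU networks [Yun et al., 2019]. In our setting the model, the loss and the perturbation ball are all smooth.

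Step 2 is a Kac–Rice computation. Maillard et al. [2020] and Asgari et al. [2025] developed such computations for smooth empirical risks with Gaussian features, and Wang et al. [2026] used them to count minima of non-smooth risks. The random linear term and its change of variables come from objective perturbation [Chaudhuri et al., 2011]; see also Areces et al. [2026].

## 5 Example

We illustrate the theorems by a calculation rather than an experiment. Let $K\ge3$, let the labels be uniform, and let $\bar x\sim N(\mu(e_y-\mathbf 1/K),I_k)$ with $\mu>0$. Then $x$ is a spherical Gaussian mixture.

Uniqueness and permutation symmetry give $U_*=r(\varepsilon)I$. Jensen's inequality shows that $r<0$ has loss above $\log K$, the loss at $r=0$, so $r\ge0$. By Theorem 2, the threshold is exactly

$$\varepsilon\,r(\varepsilon)=\sqrt6.$$

Suppose that $\mu'=\mu-\sqrt2\varepsilon>0$. Attacking one fixed wrong class bounds the loss from below, and giving every wrong class its largest possible boost bounds it from above. Hence

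$$\tfrac12e^{-r\mu'}\le\log(1+e^{-r\mu'})\le\min_W\mathbb EL(W)\le k\min_{s\ge0}e^{-s\mu'+s^2}=ke^{-\mu'^2/4}.$$

So $r\ge\mu'/4-\log(2k)/\mu'$. For example, $\mu=10$ and $\varepsilon=3$ lie above the threshold for every $3\le K\le10$.

The function $r$ is continuous by uniqueness, and $r(0)=\mu$. Also $r(\varepsilon)=0$ for $\varepsilon\ge\mu$, because the adversary can then remove the class means. Therefore $0<\varepsilon r<\sqrt6$ both for small $\varepsilon$ and just below the first zero of $r$ beyond $\varepsilon=3$. By Theorem 3, models trained at these three increasing radii have finite, infinite and finite sharpness, respectively, with high probability.

## 6 Conclusion and Future Work

With three or more classes, the Hessian used to measure the sharpness of adversarial training can fail to exist at the trained model. For softmax regression we found the exact threshold, bounded it by the optimal constant $\sqrt{12}$, and counted the tied points beyond it.

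Theorem 3 assumes Gaussian noise features and exact inner maximization, and its constants may be large when the classes are well separated. At $\varepsilon\kappa=1$ it shows only that $J/m$ is small. This critical case, other feature distributions and nonlinear models remain open.

## Appendix

### A Standard Facts

**(F1)** A set or function is *definable* if a first-order formula in polynomials and $\exp$ describes it. The functions $\varphi^j$, their maximizers and the sets $R_j$ are definable, jointly with their parameters. We use these consequences of o-minimality [Wilkie, 1996; van den Dries and Miller, 1996]:

- Definable sets and functions split into finitely many analytic pieces, and closure preserves dimension.
- Definable families of nonempty sets admit definable selections.
- In a definable family on the line, the numbers of intervals and of monotone pieces are uniformly bounded.

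Consequently, enlarging a member of a definable family by $[-\delta,\delta]^k$ adds volume $O(\delta)$ in each unit cube. Indeed, enlarging one coordinate at a time adds length $O(\delta)$ on each line in that direction.

**(F2)** The subdifferential of a convex function on $\mathbb R^k$ has dimension at least two only on a set of zero area [Anderson and Klee, 1952]. By Lemma 1, area-almost every tie therefore has exactly two maximizers.

A definable convex function $\psi$ is smooth outside finitely many manifolds of lower dimension. Its distributional Hessian is thus

$$\nabla^2\psi\,dh+\frac{\Delta\Delta^\top}{|\Delta|}\,d\,\mathrm{area},$$

where $\Delta$ is the jump of its gradient [Ambrosio et al., 2000, Chapter 3].

**(F3)** The Hessian measure of a $2$-Lipschitz convex function has mass $O(1)$ in each unit cube, by integration by parts. If the function $\psi$ is smooth, the integral of $\det(I+\nabla^2\psi)$ over the cube is also $O(1)$, since it is the volume of the image under $h\mapsto h+\nabla\psi(h)$.

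### B Proof of Lemma 1

Along a line in direction $\xi$, the quantity $|g\wedge v|$ is constant, and (4) has the sign of

$$\varepsilon|g\wedge v|^2\Big(\sum_l\xi_l^2/\pi_l\Big)^{-1}-|g|^3.$$

The reciprocal equals $\min\{\sum_l\pi_lc_l^2:\sum_lc_l\xi_l=1\}$, so it is concave. The term $|g|^3$ is strictly convex. The displayed function is therefore strictly concave.

Given three collinear maximizers, this function is nonnegative at a local minimum on each side of the middle one. It is then positive at the middle maximizer, which is impossible.

For finiteness we use the theorem of Ax [1971]. If $r\ge1$ analytic functions $a_1,\dots,a_r$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

By (F1), an infinite set of maximizers contains a nonconstant analytic arc. Along it,

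$$a_l:=\log\pi_l=h_l-h_y-u+\varepsilon(w_l-w_y)\cdot g/|g|,$$

with $u$ constant. So each $a_l$ is algebraic over $\mathbb C(\pi)$. Choose a maximal subfamily $a_1,\dots,a_r$ that is independent modulo constants. Every $\pi_l$, and hence every $a_l$, is algebraic over $\mathbb C(\pi_1,\dots,\pi_r)$. The transcendence degree is then at most $r$, a contradiction. ∎

### C Proof of Lemma 2

The population loss dominates the clean loss, which is coercive because all class densities are positive.

It is also strictly convex. Suppose it were affine on a segment in a direction $B\ne0$. Then so would be the adversarial loss of almost every example. Freezing a worst-case $\eta$ at the midpoint gives a convex minorant touching there, which must also be affine. This forces $B(x+\eta)=0$, which fails on the event $|Bx|>\varepsilon\|B\|$ of positive probability.

The population loss depends on $V$ only through $VV^\top$. Its minimizer is thus $(U_*,0)$, and its least excess on the sphere of radius $\zeta$ is a positive number independent of $m\ge k$.

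The data are sub-Gaussian with a constant independent of $m$. This gives the operator norm bound, under which $L$ is $O(1)$-Lipschitz, as is its mean. For $W$ on the sphere or at its center, the loss of one example is sub-Gaussian. A union bound over a net of size $e^{C_\zeta m}$ shows that, for $N\ge Cm$, the loss $L$ is larger on the whole sphere than at the center, with probability at least $1-e^{-cN}$. Convexity completes the proof. ∎

### D Proof of Lemma 3

Let $T$ be the set of $h$ that are tied for some $\Gamma'$ within $\delta$ of $\Gamma$. Select such a $\Gamma'(h)$ and two maximizers $q(h)\ne q'(h)$, definably in $h$ and the parameters. These selections are smooth near almost every point of $T$.

Differentiate the equality of the two values in (1). The derivatives in $p$ vanish, so

$$q_i-q_i'=-\frac\varepsilon2\big\langle\partial_i\Gamma',\,b_{\Gamma'}(q)-b_{\Gamma'}(q')\big\rangle.$$

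Since $b_{\Gamma'}$ is uniformly Lipschitz, $\sum_i|\partial_i\Gamma'|\ge c$ almost everywhere on $T$. On each line parallel to an axis, each entry of $\Gamma'$ has boundedly many monotone pieces and ranges over an interval of length $2\delta$. Integrating along these lines shows that $T$ has volume $O(\delta)$ in each unit cube. By (F1), so does $R_0$.

Now let $h\in R_i\cap R_j$ with $1\le i<j$, and suppose $h\notin R_0$. The maximizer is unique and continuous on the connected $\delta$-neighborhood of $(h,\Gamma)$. At some $(h',\Gamma')$ there, it must lie on a wall of the grid. Stationarity gives

$$h'=-\nabla\mathrm{Ent}(p)-\varepsilon\,\Gamma'q/\sqrt{q^\top\Gamma'q}.$$

Replacing $\Gamma'$ by $\Gamma$ changes the right side by $O(\delta)$. Thus $h$ is within $O(\delta)$ of a smooth image of the walls, which is a definable null set. Applying (F1) again finishes the proof. ∎

### E Proof of Lemma 4

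Let $\rho_{y,U}$ be the joint density of $(U\bar x,y)$. Near $U_*$ it is continuous in $(U,h)$ and has a uniform Gaussian bound. Given $z$, the logit has density $\rho_{y,U}(\cdot-Vz)$, whose suprema over the unit lattice cubes have a uniformly bounded sum. Since $\chi^j\le Ce^{2|\Theta z|}$, (F3) proves (7).

**Proof of (5).** Put $q=\nabla\varphi_{y,\Gamma}(h)$. Outside the set in Lemma 3, exactly one $\chi^j$ is nonzero, and $\varphi^j=\varphi$ on the $\delta$-ball around $h$. By (F3), smoothing changes $\nabla\varphi$ by $O(\tau)$ in $L^1$ on each unit cube. Therefore

$$\bar\chi=\mathbb Ee^{-q\cdot\Theta z}+O_\beta(\delta)=1-\mathbb E[q\cdot\Theta z]+\tfrac12\mathbb E(q\cdot\Theta z)^2+O(|V|^3)+O_\beta(\delta).$$

Gaussian integration by parts gives $\mathbb E[q\cdot\Theta z]=\langle\Theta,\mathcal DV\rangle$. Here $\mathcal D$ is the integral of $\mathbb E\rho_{y,U}(\cdot-Vz)$ against the Hessian measure of $\varphi_{y,\Gamma}$, summed over $y$.

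As $\zeta\to0$, the Hessian measures converge weakly, and the densities converge locally uniformly with uniform tails. By (F2) and (F3), $\mathcal D\to A+S$. Also $q\to q_*$ in probability, and $q_*$ is independent of $z$. Hence

$$\mathbb E(q\cdot\Theta z)^2=\langle\Theta,\Sigma\Theta\rangle+o(1)|V|^2.$$

**Proof of (6).** Fix $\beta$, and let $\zeta\to0$ and $N\to\infty$ along any sequence. Bound the exponential in $\chi^j$ by $e^{2|\Theta z|}$. The weighted densities $\mathbb E[e^{2|\Theta z|}\rho_{y,U}(\cdot-Vz)]$ converge to $\rho_y$ locally uniformly, with uniform tails. The Hessian measures of $\tilde\varphi^j$ converge weakly to those of $\varphi^j_{y,\Gamma_*}$, which we call $\mu_y^j$.

Limit points of $R_j$ lie in a closed set $R_j^*$. For $j\ge1$ it is $\{\varphi^j=\varphi\}$ at $\Gamma_*$. For $j=0$ it is the slice at $\Gamma_*$ of the closure of the tied pairs $(h,\Gamma)$. As quadratic forms,

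$$\limsup\bar D\preceq\sum_y\Big(t\int_{R_0^*}\rho_y\,d\mu_y^0+\sum_{j\ge1}\int_{R_j^*}\rho_y\,d\mu_y^j\Big).$$

Letting $\delta\to0$ in Lemma 3 shows that $R_0^*$ and the overlaps of the other $R_j^*$ have zero volume. By (F2), the terms with $j=0$ contribute at most $tS$. Since $\nabla^2\varphi^j=\nabla^2\varphi$ almost everywhere on $R_j^*$, the absolutely continuous parts of the other terms sum to $A$.

A jump of $\varphi^j$ on $R_j^*$ comes from two global maximizers in one cell. By (F2), it is area-almost everywhere a jump of $\varphi$ of size at most $\beta$. A point lies in at most $2^k$ cells, so these jumps contribute at most

$$2^k\sum_y\int_{|\Delta|\le\beta}|\Delta|\,\rho_y\,d\,\mathrm{area}$$

in norm. This tends to zero with $\beta$, because $\operatorname{tr}S<\infty$ by (F3). ∎
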